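# Multiplicity and Degeneracy of Best $L_p$ Approximations with Prescribed Norm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $L$ be a subspace of a real normed space $M$, with basis $l_1,\dots,l_n$, where $n\geqslant2$, and let $U$ be the unit sphere of $L$. For $m\in M$ and $\mathbf a\in R^n$ put $l(\mathbf a)=\sum a_il_i$ and $r(\mathbf a)=l(\mathbf a)-m$. The best approximations to $m$ of unit norm correspond to the solutions of the problem

$$\text{minimize }\|r(\mathbf a)\|\quad\text{subject to }\|l(\mathbf a)\|=1.\tag{1.1}$$

A feasible point $\mathbf a^*$ is a *local solution* if $\|r(\mathbf a)\|\geqslant\|r(\mathbf a^*)\|$ at all nearby feasible points. It is an *isolated* local solution if the inequality is strict for $\mathbf a\neq\mathbf a^*$.

Local solutions were studied by Ross and Belford [11] for Haar subspaces in the Chebyshev norm, and by Watson [13] for arbitrary norms. Watson distinguishes two cases. If every unconstrained best approximation has norm at least 1, then (1.1) reduces to a convex problem, and a multiplier rule characterizes its solutions. In the other case he gives a first-order necessary condition, which is sufficient for a local solution when the norm is polyhedral, and second-order conditions for twice continuously differentiable data. He notes that local solutions need not be global, and that a gap may remain between the necessary and the sufficient conditions. We ask how many solutions there can be, and whether conditions of higher order close the gap, when $M=L_p=L_p[-1,1]$.

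Let $|\cdot|$ denote the Euclidean norm. We say that a feasible point $\mathbf a^*$ satisfies the *necessary condition of order* $\beta$ if

$$\|r(\mathbf a)\|\geqslant\|r(\mathbf a^*)\|-o(|\mathbf a-\mathbf a^*|^\beta)\tag{1.2}$$

as $\mathbf a\to\mathbf a^*$ through feasible points. It satisfies the *sufficient condition of order* $\beta$ if, for some $c>0$ and all nearby feasible points,

$$\|r(\mathbf a)\|\geqslant\|r(\mathbf a^*)\|+c|\mathbf a-\mathbf a^*|^\beta.\tag{1.3}$$

For $\beta=1$ these are the conditions of Lemmas 3 and 4 of [13], and for $\beta=2$ they correspond to Theorem 5 of that paper. Allowing all $n$-dimensional subspaces $L\subset L_p$ and all $m\in L_p$, we define three numbers:

- $\nu(n,p)$ is the supremum of the number of isolated local solutions;
- $\beta_1(n,p)$ is the infimum of the orders at which (1.2) always implies that $\mathbf a^*$ is a local solution;
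- $\beta_2(n,p)$ is the infimum of the orders at which (1.3) holds at every isolated local solution.

The case $p=2$ is elementary. For every even integer $p\geqslant4$ and every $n\geqslant2$, we prove in Section 2 that

$$\tfrac49\,(p/2)^n\ \leqslant\ \nu(n,p),\ \beta_1(n,p),\ \beta_2(n,p)\ \leqslant\ n^2p^n.\tag{1.4}$$

Thus the gap does close, but only at an order exponential in $n$. For fixed $n$ all three numbers have exact order $p^n$, and they always lie between $(p/3)^n$ and $(3p)^n$. We do not determine the exact base of the exponential. In Watson's convex case, by contrast, Clarkson's inequality shows that for these $p$ the solution is unique and satisfies (1.3) with $\beta=p$, whatever the dimension.

If $1\leqslant p<\infty$ and $p$ is not an even integer, all three numbers are infinite (Section 3). For a suitable $L$, every nonempty closed subset of $U$ is a set of best approximations, and even the full Taylor series of the data do not decide whether a point is a local solution. If also $p>1$, the number of best approximations is unbounded for each fixed space of algebraic polynomials of degree at most $n-1$, with $m$ itself a polynomial.

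The closest earlier work concerns general polynomial problems. Complex critical points are counted by Nie and Ranestad [9], and for $\ell_p$ distances by Friedland and Stawiska [3] and by Kubjas, Kuznetsova and Sodomaco [7]. Orders of growth at an isolated real zero are bounded by Gwoździewicz [4] and Kollár [6]. Our upper bounds use standard arguments of the same kind. The absence of a bound has a precedent in Wolfe's work [14] on local best rational approximations.

The main contribution here is the lower bounds, for which we know of no counterpart for (1.1). We borrow two familiar devices: sums of squares vanishing on a grid (see [2]) and the chain of equations $x_i=x_{i+1}^k$ (see [6]). They cannot be applied directly, because for even $p$ the objective $\|r\|^p$ must be a sum of $p$th powers, and the constraint is its own leading form. Moreover, on the $(n-1)$-dimensional set $U$ they yield only the order $p^{n-1}$. The last factor $p$ comes from Lemma 2.

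We begin with a supply of admissible objectives. The argument is classical and goes back to Hilbert's work on Waring's problem (see [10]). Throughout, $\sigma$ denotes the rotation-invariant probability measure on a Euclidean unit sphere.

LEMMA 1. *Let $p=2k$ be an even integer. Let $F$ be a real polynomial on $R^n$, of degree at most $p$, whose coefficients are sufficiently close to those of $(1+|\mathbf a|^2)^k$. Then there are linearly independent $l_1,\dots,l_n\in L_p$ and $m\in L_p$ such that $\|r(\mathbf a)\|^p=F(\mathbf a)$ and $\|l(\mathbf a)\|^p$ is the homogeneous part of $F$ of degree $p$.*

*Proof.* Let $C$ be the convex cone of finite sums of $p$th powers of real linear forms in $z\in R^{n+1}$. These powers span the forms of degree $p$, and $|z|^p$ is a positive multiple of $\int(z\cdot\xi)^p\,d\sigma(\xi)$. A linear functional which is nonnegative on $C$ and nonpositive at $|z|^p$ therefore vanishes on every power, and so is zero. Hence $|z|^p$ is interior to $C$.

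Applying this to the homogenization of $F$, we obtain

$$F(\mathbf a)=\sum_{i=1}^t(\mathbf a\cdot\xi_i-y_i)^p,\qquad \xi_i\in R^n,\quad y_i\in R.$$

Divide $[-1,1]$ into $t$ equal intervals. On the $i$th interval set $(l_1,\dots,l_n)=(t/2)^{1/p}\xi_i$ and $m=(t/2)^{1/p}y_i$. This gives both identities. The leading form of $F$ is close to $|\mathbf a|^p$, hence positive definite, so the $l_i$ are independent. ∎

## 2. EVEN VALUES OF $p$

In this section $p=2k$, where $k\geqslant2$ is an integer. The map $\theta\mapsto\theta/\|l(\theta)\|$ is a diffeomorphism of the Euclidean sphere $S^{n-1}$ onto the feasible set, and we write $u(\theta)=l(\theta)/\|l(\theta)\|$.

The next lemma introduces into the error a composition of two polynomials. The degree of this composition can be of order $p^2$, although the objective has degree $p$.

LEMMA 2. *Let $1\leqslant j<k$, and let $H$ and $P$ be real forms on $R^n$ of degrees $2j$ and $2k$, either of which may be zero. Let*

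$$T(w)=\pm\prod_{i=1}^d(w-w_i),\qquad 1\leqslant d\leqslant k-j,$$

*where the $w_i$ are real and not necessarily distinct. Then there are an $n$-dimensional $L\subset L_p$, an element $m\in L_p$, a constant $c$, and positive continuous functions $\rho_1,\rho_2$ on $S^{n-1}$ such that*

$$\|u(\theta)-m\|^p=c+\rho_1(\theta)\,T\big(H(\theta)-P(\theta)\big)+\rho_2(\theta)P(\theta).\tag{2.1}$$

*Proof.* We first solve an interpolation problem in one variable. For small $\varepsilon\geqslant0$ put

$$g(s)=(1+s)^k+1-s^k,\qquad y(s)=s^{-k}-1,\qquad\phi(s)=s^jy(s),$$

$$T_\varepsilon(s)=\pm\prod_{i=1}^d\big(y(s)-\varepsilon w_i\big),\qquad c=g(1)-\tfrac12T_\varepsilon(1),$$

with the same sign as in $T$. In a small complex disc about 1, the only zero of $\phi$ is a simple zero at 1. Hence

$$R_\varepsilon(s)=\frac{g(s)-\frac12T_\varepsilon(s)-c}{\phi(s)}$$

is analytic in that disc, and converges uniformly to $R_0$ as $\varepsilon\to0$. We have $g'(1)=k(2^{k-1}-1)\geqslant k$, $|T_0'(1)|\leqslant k$ and $\phi'(1)=-k$. Thus $R_0(1)\leqslant-\frac12$.

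Let $b$ be the real polynomial of degree less than $d$ which interpolates $R_\varepsilon$ at the points $s_i=(1+\varepsilon w_i)^{-1/k}$, counted with multiplicity. As $\varepsilon\to0$, $b$ tends to a Taylor polynomial of $R_0$ at 1. Its coefficients are therefore bounded, and for small $\varepsilon$ it is negative in a fixed neighbourhood of 1. The remainder is

$$R_\varepsilon(s)-b(s)=R_\varepsilon[s_1,\dots,s_d,s]\prod_{i=1}^d(s-s_i).$$

The divided difference is continuous and uniformly bounded for $s$ near 1 and $\varepsilon$ small. The same holds for each quotient $(s-s_i)/(y(s)-\varepsilon w_i)$, since $y(s_i)=\varepsilon w_i$ and $y'(1)\neq0$. Multiplying the remainder by $\phi(s)$, we find that

$$g(s)-\phi(s)b(s)=c+T_\varepsilon(s)\big(\tfrac12+O(|s-1|)\big),\tag{2.2}$$

uniformly in $\varepsilon$, the last factor being continuous in $s$.

Now write $s=|\mathbf a|^2$ and define

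$$F(\mathbf a)=(1+s)^k+\varepsilon\big(s^{k-j}H(\mathbf a)-P(\mathbf a)\big)-\varepsilon H(\mathbf a)b(s).$$

For small $\varepsilon>0$, Lemma 1 applies to $F$. The last term has degree at most $2j+2(d-1)<2k$, so with $\theta=\mathbf a/|\mathbf a|$ and $W=H(\theta)-P(\theta)$ we have

$$\|l(\mathbf a)\|^p=s^k+\varepsilon\big(s^{k-j}H(\mathbf a)-P(\mathbf a)\big)=s^k(1+\varepsilon W).$$

At a feasible point, therefore, $y(s)=\varepsilon W$. It follows that $s=1+O(\varepsilon)$, that $T_\varepsilon(s)=\varepsilon^dT(W)$, and that

$$\varepsilon H(\mathbf a)=\varepsilon s^j\big(W+P(\theta)\big)=\phi(s)+\varepsilon s^jP(\theta).$$

Substituting in $F$ and using (2.2), we obtain on the feasible set

$$\begin{aligned}F(\mathbf a)&=g(s)-\phi(s)b(s)-\varepsilon s^jb(s)P(\theta)\\&=c+\varepsilon^d\big(\tfrac12+O(\varepsilon)\big)T(W)-\varepsilon s^jb(s)P(\theta).\end{aligned}$$

Since $b(s)<0$, this is (2.1) for any sufficiently small $\varepsilon>0$. ∎

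In particular, the choice $j=1$, $H=0$, $T(w)=-w$ gives

$$\|u(\theta)-m\|^p=c+\rho(\theta)P(\theta),\qquad\rho>0,\tag{2.3}$$

for an arbitrary form $P$ of degree $p$.

THEOREM 1. *Let $p\geqslant4$ be an even integer and let $n\geqslant2$. There is an even integer $B\geqslant\frac49(p/2)^n$ such that each of the following occurs for some $n$-dimensional $L\subset L_p$ and some $m\in L_p$:*

(i) *problem* (1.1) *has exactly $B$ global solutions;*

(ii) *a feasible point satisfies* (1.2) *for every $\beta<B$, but is not a local solution;*

(iii) *an isolated global solution satisfies* (1.3) *for no $\beta<B$.*

*Proof.* We take $B=ek^{n-2}$, with $e$ defined as follows. If $k\leqslant4$, let $e=2k$. If $k\geqslant5$, let $q$ be an integer nearest to $k/4$, and put

$$j=k-2q,\qquad e=4jq=\tfrac12k^2-8(q-k/4)^2.$$

Then $e=12$ for $k=5$, and $e\geqslant\frac12k^2-2$ for $k\geqslant6$. In all cases $e$ is even, $e\geqslant4$ and $e\geqslant\frac49k^2$.

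To prove (i), choose distinct real numbers $\alpha_1,\dots,\alpha_k$ and put

$$P_i(\mathbf a)=\prod_{h=1}^k(a_i-\alpha_ha_1)^2.$$

If $k\leqslant4$, use (2.3) with $P=P_2+\dots+P_n$. This nonnegative form vanishes on exactly $k^{n-1}$ lines, which give $2k^{n-1}=B$ solutions.

If $k\geqslant5$, use Lemma 2 with

$$H=\operatorname{Re}(a_1+\mathrm ia_2)^{2j},\qquad P=\sum_{i=3}^nP_i,\qquad T(w)=\prod_{h=1}^q(w-w_h)^2,$$

where $w_1,\dots,w_q$ are distinct points of $(-\frac12,\frac12)$. The expression (2.1) is at least $c$, with equality exactly when $P(\theta)=0$ and $H(\theta)$ is one of the $w_h$. The zero set of $P$ consists of the $k^{n-2}$ planes

$$a_i=\gamma_ia_1\quad(3\leqslant i\leqslant n),\qquad\gamma_i\in\{\alpha_1,\dots,\alpha_k\}.$$

On such a plane, let $\theta$ be the unit vector in the direction $(\cos t,\sin t,\gamma_3\cos t,\dots,\gamma_n\cos t)$. Then

$$H(\theta)=\frac{\cos2jt}{(1+A\cos^2t)^j},\qquad A=\sum_{i=3}^n\gamma_i^2.$$

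Take the $\alpha_h$ so small that always $(1+A)^j<2$. At successive multiples of $\pi/(2j)$, the value of $H$ is then alternately above $\frac12$ and below $-\frac12$. So $H(\theta)=w_h$ has at least $4j$ roots in a period. It has no more, since it is equivalent to a trigonometric equation of degree at most $2j$. No root has $\cos t=0$, because $|H|=1$ there, and distinct planes meet only where $a_1=0$. The number of solutions is therefore $4jqk^{n-2}=B$.

To prove (ii) and (iii), let

$$Q(\mathbf a)=\sum_{i=2}^{n-1}\big(a_ia_1^{k-1}-a_{i+1}^k\big)^2,$$

which is zero if $n=2$. If $k\leqslant4$, use (2.3) with $P=Q\pm a_2^{2k}$. If $k\geqslant5$, use Lemma 2 with $H=a_2^{2j}$, $P=Q$ and $T(w)=\pm w^{2q}$. For either sign we obtain a problem with

$$\|u(\theta)-m\|^p-c=\rho_2Q(\theta)\pm\rho_1Z(\theta),\tag{2.4}$$

where $Z=\theta_2^{2k}$ or $Z=(\theta_2^{2j}-Q)^{2q}$, respectively. In both cases $Z=\theta_2^e$ wherever $Q=0$, and $0\leqslant Z\leqslant C(\theta_2^e+Q^2)$. Here and below $C$ denotes a constant independent of $\theta$.

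Let $\theta^*=(1,0,\dots,0)$, and let $\theta(t)$ be the unit vector in the direction with components $a_1=1$ and $a_i=t^{k^{n-i}}$, $2\leqslant i\leqslant n$. Then $Q(\theta(t))=0$. As $t\to0$, $|\theta(t)-\theta^*|$ has exact order $|t|$, and $Z(\theta(t))$ has exact order $|t|^B$.

With the plus sign, (2.4) is nonnegative. It vanishes only if $Q=0$ and $\theta_2=0$, which forces $\theta_3=\dots=\theta_n=0$ in turn. Thus $\theta^*$ gives an isolated global solution, and the curve $\theta(t)$ shows that (1.3) fails for $\beta<B$. This proves (iii).

With the minus sign, the same curve shows that $\theta^*$ does not give a local solution. On the other hand, near $\theta^*$ we have $|\theta_i|\leqslant C(|\theta_{i+1}|^k+Q^{1/2})$ for $2\leqslant i<n$. By induction, and since $e\geqslant4$,

$$|\theta_2|\leqslant C\big(|\theta_n|^{k^{n-2}}+Q^{1/2}\big),\qquad Z\leqslant C\big(|\theta_n|^B+Q^2\big).$$

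Near $\theta^*$ the term in $Q^2$ is absorbed by $\rho_2Q$, so (2.4) is at least $-C|\theta-\theta^*|^B$. This proves (ii). ∎

*Remark.* In (ii), adding a large multiple of $|\theta-\theta^*|^B$ to the error produces a strict local minimum. In (iii), subtracting such a multiple destroys the minimum. Neither change affects derivatives of order less than $B$ at $\theta^*$. Hence no test which is valid for all smooth functions on $U$, and uses only those derivatives, can settle either example.

For the upper bounds we use the following case of the multihomogeneous Bézout theorem [8]. Consider $n+j$ polynomial equations in $(\mathbf a,\mu)\in\mathbb C^n\times\mathbb C^j$, where $j\leqslant n$. Suppose that $n$ of them have degree at most $p-1$ in $\mathbf a$ and at most 1 in $\mu$, and that the other $j$ involve only $\mathbf a$ and have degree at most $p$. Then the number of isolated solutions is at most

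$$\binom nj p^j(p-1)^{n-j}\leqslant\binom njp^n.\tag{2.5}$$

THEOREM 2. *Let $p\geqslant4$ be an even integer, let $L\subset L_p$ have dimension $n\geqslant2$, let $m\in L_p$, and put $\beta=n^2p^n$. Then*

(i) *problem* (1.1) *has at most $np^n$ isolated local solutions;*

(ii) *every feasible point satisfying* (1.2) *is a local solution;*

(iii) *every isolated local solution satisfies* (1.3).

*Proof.* The functions $F=\|r\|^p$ and $N=\|l\|^p$ are polynomials of degree $p$. By Euler's identity, $\nabla N\neq0$ on the complex hypersurface $X=\{N=1\}$.

For (i), note that $X\times\mathbb C$ has dimension $n$. So for $v$ outside a proper algebraic subset of $\mathbb C^n$, the system

$$\nabla F(\mathbf a)+v=\mu\nabla N(\mathbf a),\qquad N(\mathbf a)=1$$

has finitely many solutions, and by (2.5) it has at most $np^n$. Given finitely many isolated local solutions, choose disjoint neighbourhoods of them. For small real $v$, each neighbourhood contains a local minimum of $F(\mathbf a)+v\cdot\mathbf a$ on the feasible set, and hence gives a solution of the system. This proves (i).

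Now fix a feasible point $\mathbf a^*$. If $r(\mathbf a^*)=0$, then (ii) and (iii) are immediate. Otherwise we may replace $\|r\|$ by $F$ in (1.2) and (1.3). For real $v$ and small $s>0$ put

$$\psi_v(s)=\min\{F(\mathbf a)-F(\mathbf a^*)+v\cdot\mathbf a:\ \mathbf a\in R^n,\ N(\mathbf a)=1,\ |\mathbf a-\mathbf a^*|^2=s\}.$$

For $s$ in an interval $(0,s_0)$ independent of $v$, the constraint set is nonempty, and on it $\mathbf a-\mathbf a^*$ is nearly orthogonal to $\nabla N(\mathbf a)$. These two vectors are thus independent, and a minimizer satisfies

$$\nabla F(\mathbf a)+v=\mu_1\nabla N(\mathbf a)+\mu_2(\mathbf a-\mathbf a^*),\qquad N(\mathbf a)=1.\tag{2.6}$$

Since $X\times\mathbb C^2$ has dimension $n+1$, the complex solution set $Y_v$ of (2.6) has dimension at most 1 for all $v$ outside a proper algebraic set. For such a real $v$, map $Y_v$ into $\mathbb C^2$ by

$$s=\sum_i(a_i-a_i^*)^2,\qquad z=F(\mathbf a)-F(\mathbf a^*)+v\cdot\mathbf a.$$

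The image contains the graph of $\psi_v$, and differs by a finite set from a plane curve with a reduced equation $D_v(s,z)=0$. A general line meets the image in $\deg D_v$ points and has a finite preimage in $Y_v$. Its equation has degree at most $p$ in $\mathbf a$, so (2.5) gives $\deg D_v\leqslant\binom n2p^n$.

Normalize the coefficient vector of $D_v$ to length 1, and let $v\to0$ along a sequence for which $D_v$ converges, say to $D\neq0$. Since $\psi_v\to\psi_0$, we have

$$D(s,\psi_0(s))=0\tag{2.7}$$

for all but countably many $s\in(0,s_0)$.

The function $\psi_0$ is semialgebraic and tends to 0 with $s$. Therefore either it vanishes for all small $s$, or $\psi_0(s)\sim cs^\gamma$ with $c\neq0$ and $\gamma>0$ (see [1]). In the first case $\mathbf a^*$ is a local solution which is not isolated, and there is nothing to prove. In the second case, (2.7) requires two distinct monomials $s^iz^j$ of $D$ to have the same value of $i+\gamma j$. Hence $\gamma\leqslant\deg D$, and so $2\gamma<\beta$. If $c<0$, then $\mathbf a^*$ is not a local solution and (1.2) fails. If $c>0$, then (1.3) holds. This proves (ii) and (iii). ∎

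Theorems 1 and 2 together give (1.4).

*Remark.* If $U$ is an ellipsoid, the constraint can be written as a quadratic equation, and the count in the proof of (i) falls to $2n(p-1)^{n-1}$. The small departure from a Euclidean norm in Lemma 2 is therefore needed to reach the order $p^n$.

## 3. OTHER VALUES OF $p$

We now suppose that $1\leqslant p<\infty$ and that $p$ is not an even integer. On $S^{d-1}$, $d\geqslant2$, the transform

$$\mu\mapsto\int|z\cdot\xi|^p\,d\mu(\xi)\tag{3.1}$$

multiplies spherical harmonics of even degree $j$ by a fixed nonzero multiple of $(-1)^{j/2}\Gamma((j-p)/2)/\Gamma((j+d+p)/2)$. These numbers are nonzero and decay like a power of $j$. Consequently (3.1) is injective on even measures, and maps the even $C^\infty$ densities onto the even $C^\infty$ functions (see Rubin [12]). This fact takes the place of Lemma 1.

Fix a $C^\infty$ function $\omega$ with compact support in $(0,\infty)$ and with $\omega(1)=1$.

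THEOREM 3. *Let $1\leqslant p<\infty$, with $p$ not an even integer, and let $n\geqslant2$. There is a subspace $L\subset L_p$, with $\|l(\mathbf a)\|=|\mathbf a|$ on $R^n$, which has the following property. For every $\varphi\in C^\infty(S^{n-1})$ and every real $\varepsilon$ of sufficiently small modulus, there is $m\in L_p$ such that*

$$\|r(\mathbf a)\|^p=(1+|\mathbf a|^2)^{p/2}+\varepsilon\,\omega(|\mathbf a|)\,\varphi(\mathbf a/|\mathbf a|).\tag{3.2}$$

*In particular:*

(i) *every nonempty closed subset of $U$ is the set of best approximations of unit norm to some $m$;*

(ii) *for any feasible $\mathbf a^*$ there are $m_+,m_-\in L_p$ such that the functions $\|l(\mathbf a)-m_\pm\|$ are $C^\infty$ and have the same Taylor series at $\mathbf a^*$, although $\mathbf a^*$ is the unique solution for $m_+$ and is not a local solution for $m_-$.*

*Proof.* We work in $L_p(S^{n-1}\times(0,1),\,d\sigma\,dt)$, which is isometric to $L_p$. Let $l(\mathbf a)$ be the function $(\theta,t)\mapsto\kappa\,\mathbf a\cdot\theta$, with $\kappa>0$ chosen so that $\|l(\mathbf a)\|=|\mathbf a|$.

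For $z=(\mathbf a,a_0)\in R^{n+1}$ put

$$\Phi(z)=|a_0|^p\,\omega(|\mathbf a|/|a_0|)\,\varphi\big(\operatorname{sgn}(a_0)\,\mathbf a/|\mathbf a|\big),$$

with $\Phi=0$ where $\mathbf a=0$ or $a_0=0$. This function is even, homogeneous of degree $p$, and $C^\infty$ away from the origin. It is therefore the transform (3.1) of an even $C^\infty$ density on $S^n$. Also, $|z|^p$ is the transform of a positive constant density. For small $|\varepsilon|$ there is thus an even measure $\mu$ on $S^n$, with positive density, such that

$$\int|\mathbf a\cdot\xi'+a_0\xi_0|^p\,d\mu(\xi',\xi_0)=|z|^p+\varepsilon\Phi(z).\tag{3.3}$$

Let $\pi$ be the image of the measure $\kappa^{-p}|\xi'|^p\,d\mu$ under the map

$$(\xi',\xi_0)\mapsto(\theta,y)=\big(\xi'/|\xi'|,\,-\kappa\xi_0/|\xi'|\big).$$

Taking $a_0=0$ in (3.3) gives $\int|\kappa\,\mathbf a\cdot\theta|^p\,d\pi=|\mathbf a|^p$. The marginal of $\pi$ in $\theta$ is thus an even measure with the same transform as $\sigma$, and so it equals $\sigma$. Let $m(\theta,\cdot)$ be the quantile function of the conditional distribution of $y$ given $\theta$. Then $(\theta,m)$ has distribution $\pi$, and

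$$\|r(\mathbf a)\|^p=\int|\kappa\,\mathbf a\cdot\theta-y|^p\,d\pi=\int|\mathbf a\cdot\xi'+\xi_0|^p\,d\mu.$$

By (3.3) with $a_0=1$, this is (3.2). The case $\mathbf a=0$ shows that $m\in L_p$.

For (i), take $\varepsilon>0$ and a smooth $\varphi\geqslant0$ with the prescribed zero set. For (ii), take $\varphi(\theta)=\exp(-|\theta-\mathbf a^*|^{-2})$ and both signs of $\varepsilon$. ∎

In the last example, $\mathbf a^*$ satisfies (1.3) for no $\beta$ when $m=m_+$, and satisfies (1.2) for every $\beta$ when $m=m_-$. Together with (i), this shows that $\nu$, $\beta_1$ and $\beta_2$ are infinite.

The subspace in Theorem 3 was chosen for the purpose. We next show that, when $p>1$, the number of best approximations is unbounded for the usual approximating spaces as well. Put $J(t)=|t|^{p-1}\operatorname{sgn}t$ and fix an integer $q>p$. Let $\mathscr H$ be the space of compactly supported $C^\infty$ functions on $R$ which are orthogonal to all polynomials of degree less than $q$.

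LEMMA 3. *Let $1<p<\infty$, with $p$ not an even integer. Then the functions*

$$\chi_h(t)=\int J(t+x)h(x)\,dx,\qquad h\in\mathscr H,$$

*form a dense subspace of $C_0(R)$.*

*Proof.* By Taylor's formula, $\chi_h(t)=O(|t|^{p-1-q})$ at infinity, so $\chi_h$ is integrable and lies in $C_0(R)$. The space $\mathscr H$ contains the $q$th derivative of every test function, and $J$ is not a polynomial. Hence some $\chi=\chi_h$ is nonzero. As $\chi$ is real, its Fourier transform is nonzero at a pair of points $\pm\xi_0\neq0$.

The space of all $\chi_h$ is invariant under translations and positive dilations. If a finite measure $\mu$ annihilates it, then $\hat\mu(\xi)\hat\chi(-\lambda\xi)=0$ for all $\xi$ and all $\lambda>0$. So $\hat\mu$ vanishes away from 0, and $\mu=0$. ∎

We consider finite-dimensional subspaces $L\subset L_p$ with the following property.

(A) *The elements of $L$ are $C^\infty$ near some point $x_0\in(-1,1)$, and $u\mapsto(u(x_0),u'(x_0))$ maps $L$ onto $R^2$.*

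This holds for the spaces of algebraic polynomials, trigonometric polynomials and splines of any positive degree. It also holds for any space of real analytic functions of dimension at least 2. In what follows we translate the interval so that $x_0=0$.

LEMMA 4. *Let $p$ be as in Lemma 3, let $L$ satisfy* (A), *and let $\tau\in C_0(R)$ and $\delta>0$. For every sufficiently small $\eta>0$ there is a polynomial $f$ such that*

$$\left|\int J(u)f\,dx-J(u'(0))\,\tau\!\left(\frac{u(0)}{\eta u'(0)}\right)\right|<\delta\qquad\forall\,u\in U,\tag{3.4}$$

*where the second term is taken to be zero if $u'(0)=0$.*

*Proof.* The derivatives of order at most $q$ of the elements of $U$ are uniformly bounded near 0. By Lemma 3 we may therefore assume that $\tau=\chi_h$. By Hölder's inequality and the density of polynomials, it is enough to find $f\in L_p$ with an arbitrarily small error in (3.4).

Take $f(x)=\eta^{-p}h(x/\eta)$, and write $\alpha=u(0)/\eta$. The two terms in (3.4) are

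$$\int J\big(u(\eta x)/\eta\big)h(x)\,dx\qquad\text{and}\qquad\int J\big(\alpha+u'(0)x\big)h(x)\,dx.\tag{3.5}$$

Let $h$ be supported in $[-b,b]$. Suppose first that $|\alpha|\geqslant A$, where $A$ is large. Then $u/u(0)$ lies between $\frac12$ and 2 on $[-b\eta,b\eta]$. Since $u(0)$ is bounded, the $q$th derivative of $J(u)$ on this interval is $O(|u(0)|^{p-1-q})$. Taylor's formula shows that the first integral in (3.5) is

$$O\big(\eta^{1-p+q}|u(0)|^{p-1-q}\big)=O(A^{p-1-q}),$$

uniformly in $u$ and in small $\eta$. The same argument, applied to $u(0)+u'(0)x$, bounds the second integral. Fix $A$ so that both bounds are small.

If $|\alpha|\leqslant A$, then $u(\eta x)/\eta=\alpha+u'(0)x+O(\eta)$ uniformly on $[-b,b]$. As $J$ is uniformly continuous on bounded sets, the difference of the two integrals tends to zero uniformly as $\eta\to0$. ∎

THEOREM 4. *Let $1<p<\infty$, with $p$ not an even integer, and let $L\subset L_p$ be a finite-dimensional subspace satisfying* (A). *For every positive integer $N$ there is a polynomial $m$ whose set of best approximations of unit norm from $L$ has at least $N$ connected components.*

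*Proof.* Choose $v_0,v_1\in L$ with $v_0(0)=v_1'(0)=1$ and $v_0'(0)=v_1(0)=0$. Put $\delta=(2\|v_1\|)^{1-p}/(6N)$ and

$$\tau_i(t)=\max(0,\,1-3|t-i|),\qquad u_i=\frac{v_1+i\eta v_0}{\|v_1+i\eta v_0\|},\qquad i=1,\dots,N.$$

Fix $\eta$ so small that $J(u_i'(0))\geqslant6N\delta$ for each $i$, and that Lemma 4 supplies a polynomial $f_i$ for each $\tau_i$. The sets

$$K_i=\left\{u\in U:\ J(u'(0))\geqslant\delta,\ \left|\frac{u(0)}{\eta u'(0)}-i\right|\leqslant\frac13\right\}$$

are compact and pairwise disjoint.

For $\lambda$ in the simplex $\Delta=\{\lambda\in R^N:\lambda_i\geqslant0,\ \sum\lambda_i=1\}$, put

$$f_\lambda=\sum\lambda_if_i,\qquad\Psi_\lambda(u)=\int J(u)f_\lambda\,dx,\qquad K(\lambda)=\bigcup_{\lambda_i>0}K_i.$$

By (3.4), $\Psi_\lambda\leqslant2\delta$ on $U\setminus K(\lambda)$. On the other hand, some $\lambda_i$ is at least $1/N$, and for that $i$ we have $\Psi_\lambda(u_i)\geqslant5\delta$. Since $\|\cdot\|^p$ is continuously differentiable,

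$$\|u-\varepsilon f_\lambda\|^p=1-p\varepsilon\Psi_\lambda(u)+o(\varepsilon)$$

uniformly on $U\times\Delta$. We can therefore fix $\varepsilon>0$ so that, for every $\lambda\in\Delta$, all best approximations of unit norm to $\varepsilon f_\lambda$ lie in $K(\lambda)$.

Let $C_i$ be the set of $\lambda$ for which at least one of these best approximations lies in $K_i$. Each $C_i$ is closed, and the face of $\Delta$ spanned by any set $I$ of vertices is covered by the $C_i$ with $i\in I$. By the lemma of Knaster, Kuratowski and Mazurkiewicz [5], such sets have a common point $\lambda$. For $m=\varepsilon f_\lambda$, the set of best approximations is contained in $\bigcup K_i$ and meets every $K_i$. ∎

## 4. EXAMPLES

The first two examples exhibit simple cases of these results with explicit data. The third shows that the number of isolated solutions is also unbounded in the Chebyshev norm.

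EXAMPLE 1. Let $p=4$, with the measure normalized to have total mass 1, and let $l_1,\dots,l_n,m$ be independent symmetric random signs. Then

$$\|l(\mathbf a)\|^4=3|\mathbf a|^4-2\sum a_i^4,\qquad\|r(\mathbf a)\|^4=\|l(\mathbf a)\|^4+6|\mathbf a|^2+1.$$

The solutions of (1.1) are thus the feasible points of least Euclidean norm. Since $\sum a_i^4\geqslant|\mathbf a|^4/n$, with equality only when all $|a_i|$ are equal, there are exactly $2^n$ of them.

EXAMPLE 2. Let $M=L_p[0,2\pi]$ with $1<p<\infty$, and let

$$l_1=\cos x,\qquad l_2=\sin x,\qquad m=\varepsilon\cos Nx,\qquad N\text{ odd}.$$

The elements of $U$ are $u_t=\kappa\cos(x-t)$, for a constant $\kappa>0$. The error has period $2\pi/N$ in $t$, and

$$\|u_t-m\|^p=1-p\varepsilon\gamma_N\cos Nt+o(\varepsilon),\qquad\gamma_N=\int_0^{2\pi}J(\kappa\cos x)\cos Nx\,dx.$$

Here $\gamma_N$ is a positive multiple of $1/\Gamma((p+1-N)/2)$. If $\gamma_N\neq0$ and $\varepsilon>0$ is small, the error is not constant, so the solution set has at least $N$ components. When $p$ is not an even integer, this applies to every odd $N$. When $p$ is even, it applies only to $N\leqslant p-1$, whereas Theorem 1 gives at least $p^2/9$ solutions for another two-dimensional subspace.

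EXAMPLE 3. Let $M=C[-1,1]$, and let $L$ be spanned by $1,x,x^2$, as in Example 2 of [13]. Put $K=\{0\}\cup\{1/i:i=10,11,\dots\}$ and

$$u_t(x)=1-\frac{(x-t)^2}{(1+t)^2},\qquad f(x)=\max_{t\in K}u_t(x)+\max(0,-\tfrac12-x),\qquad m=f-\tfrac14.$$

For $0\leqslant t\leqslant\frac1{10}$ we have $\|u_t\|=1$ and $|\partial u_t/\partial t|\leqslant2(1+x)$. It follows that $0\leqslant f-u_t\leqslant\frac12$ for $t\in K$, and, since $f(t)=u_t(t)$, that $\|u_t-m\|=\frac14$. For $x\leqslant0$ the maximum over $K$ equals $1-x^2$. Hence $0\leqslant f\leqslant1$, with $f=1$ exactly on $K$.

Now let $u\in U$ satisfy $\|u-m\|\leqslant\frac14$, so that $f-\frac12\leqslant u\leqslant f$. Then $u$ attains its maximum value 1 at some $t\in K$, and so $u=1-c(x-t)^2$. The inequality $u(-1)\geqslant f(-1)-\frac12=0$ gives $c\leqslant(1+t)^{-2}$. Since $f=u_t$ in a left neighbourhood of $t$, the reverse inequality also holds. Thus the best approximations of unit norm are exactly the $u_t$ with $t\in K$. There are infinitely many, and all except $u_0$ are isolated.
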